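\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ep}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\title{Learning nonlinear functions without mixing:\\ i.i.d.\ rates from a higher-order spectral gap}
\author{Claude}
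\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression and classification from one trajectory of an unknown Markov chain. Linear least squares is known to attain the i.i.d.\ rate in this setting even if the chain does not mix. For a general class of pseudo-dimension $d$, known bounds on the cumulative error over $T$ steps either depend on the mixing time or, for smooth transitions, are of order $\sqrt T$. We show that if the chain has a $k$th order spectral gap, then well-specified least squares with a delay of $\tau$ steps has cumulative error $\tilde O(kd\tau)$, where $\tau$ is the time needed to relax the fast modes only. No algorithm does better, up to logarithmic factors, under the rank condition that our proof uses. As a consequence, every time-homogeneous chain with $\sigma$-smooth transitions can be learned with the optimal error $\tilde O(d/\sigma)$, with no assumption of mixing, reversibility or stationarity and no knowledge of the base measure. For Markov data, this replaces the $\sqrt T$ in the bounds of Block, Rakhlin and Shetty and of Blanchard by a polylogarithm. The delay is essential: for each fixed delay $\tau$, the worst-case error of least squares on smooth chains is $\tilde\Theta((d/\sigma)^{\tau/(\tau+1)}T^{1/(\tau+1)})$. We give applications to multimodal Langevin and Glauber dynamics and to nonlinear system identification.
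\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Statistical learning theory was developed for independent samples, but data in control, simulation and time series analysis usually arrive as one trajectory of a Markov process. Learning from such data has been studied at least since the work of Aldous and Vazirani \cite{AV95}. The standard analysis cuts the trajectory into nearly independent blocks \cite{Yu94,Gam03}, and so divides the sample size by the mixing time. When the process has several metastable regions, the mixing time is often exponentially large and the resulting bounds say nothing.

Slow mixing need not make prediction hard. A trajectory that is trapped in one region is also tested in that region. For linear dynamics, Simchowitz, Mania, Tu, Jordan and Recht \cite{SMT18} showed that least squares attains the i.i.d.\ rate without mixing. Extending this to nonlinear classes has been a continuing goal. It is known for some generalized linear models \cite{KNJN21}. For broader classes, the mixing time can be moved out of the leading term under moment conditions, but it remains in a burn-in period \cite{ZT22,ZTPM24}.

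Some assumption is needed, since even thresholds on a line cannot be learned from arbitrary processes \cite{DT22}. The most general one in use is \emph{smoothness}: given the past, the next point has density at most $1/\sigma$ with respect to a fixed but unknown base measure. Noisy bounded dynamical systems are smooth however slowly they mix. Block, Rakhlin and Shetty \cite{BRS24} proved that least squares over a class of dimension $d$ then has cumulative error $\tilde O(\sigma^{-1}\sqrt{dT})$. They stress how far this is from the $O(d\log T)$ available for independent data. For general smoothed data the gap is real, and the minimax regret is $\tilde\Theta(\sqrt{dT/\sigma})$ \cite{Bla25}. However, the hard instances use a data source that changes over time. The following case is left unresolved by both lines of work.
\begin{quote}
\emph{Can every class of finite dimension be learned at the i.i.d.\ rate from a fixed noisy dynamics, with constants that do not depend on how slowly it mixes?}
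\end{quote}

\paragraph{Our contribution.}
We answer this question affirmatively for well-specified data. The starting point is an idea of Koehler, Lee and Vuong \cite{KLV25} from the theory of sampling. They consider chains with a \emph{higher-order spectral gap}, meaning that at most $k$ eigenvalues are close to $1$. Running such a chain briefly removes everything except $k$ slow coordinates, and these can be supplied by data in place of mixing. In their work the data are independent stationary samples and the goal is to generate one more.

We have no stationary samples, and our trajectory may never see most of the space. We show that its own past can nevertheless supply the slow coordinates needed for prediction, at a total cost linear in $k$. The fast coordinates are removed by a delay: the learner ignores its most recent observations. We also show that every smooth chain has a gap of this kind, so the spectral result answers the question above.

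\subsection{Main results}

The learner observes pairs $(X_t,Y_t)$. Here $X_t$ is a Markov chain with unknown kernel $P$, and $Y_t$ is $f^*(X_t)$ plus sub-Gaussian noise. The target $f^*$ belongs to a known class $\cH$ of $[0,1]$-valued functions of pseudo-dimension $d$. \emph{Least squares with delay $\tau$} predicts at time $t$ with a function $\hat f_t$ fitted to the data available at time $t-\tau$. We measure
\[
\Err_T=\sum_{t=0}^T\big(\hat f_t(X_t)-f^*(X_t)\big)^2 .
\]
In noiseless binary classification, $d$ is the VC dimension and $\Err_T$ is the number of mistakes. In this subsection the noise level is constant, and $\tilde O$ hides powers of $\log(kT)$ or $\log(T/\sigma)$.

\begin{theorem*}[Theorem~\ref{t:main} and Lemma~\ref{l:gap}, simplified]
Let $P$ be reversible with respect to $\pi$, with at most $k$ eigenvalues of modulus greater than $1-\alpha$. Suppose that $\chi^2(P^{t_0}(x,\cdot)\|\pi)\le R$ for all $x$. Then for a delay $\tau=t_0+O(\alpha^{-1}\ln(kT(R+1)))$ and any initial state,
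\[
\E\Err_T=\tilde O(kd\tau),\qquad
\E\big(\hat f_T(X_T)-f^*(X_T)\big)^2=\tilde O\Big(\frac{k^2d\tau}{T}\Big).
\]
\end{theorem*}

The $k$ leading eigenvalues may be arbitrarily close to $1$. For Langevin or Glauber dynamics on a mixture of $k$ well-conditioned components, $\tau$ is polynomial in the ambient dimension (Section~\ref{s:apps}). In those examples both the mixing time and $1/\sigma$ can be exponential.

\paragraph{Smooth chains.}
Call $P$ \emph{$\sigma$-smooth} if $P(x,\cdot)\le\mu/\sigma$ for some probability measure $\mu$ and all $x$. The next result needs neither reversibility nor a spectral assumption.

\begin{theorem*}[Corollary~\ref{c:smooth}, simplified]
If $P$ is $\sigma$-smooth, then from any initial state, least squares with a delay of order $\ln(T/\sigma)$ satisfies $\E\Err_T=\tilde O(d/\sigma)$.
\end{theorem*}

\begin{remark}[Matching lower bounds]
Theorem~\ref{t:lower} shows that every algorithm has error $\Omega(d/\sigma)$ on some $\sigma$-smooth chain. It also shows that the product $kd\tau$ is necessary, up to a logarithm, under the hypothesis of Theorem~\ref{t:main}. We do not know whether the second factor of $k$ in the bound for the final step is necessary. It can be removed for a stationary start.
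\end{remark}

\paragraph{The role of the delay.}
One might suspect that the delay is only a convenience of the proof. In fact it determines the exponent of $T$.

\begin{theorem*}[Theorem~\ref{t:delay}, simplified]
Fix $\tau\ge1$, and let $\sigma\le1/(\tau+1)$ and $T\ge d/\sigma$. The worst-case expected error of least squares with delay $\tau$, over $\sigma$-smooth chains, classes and tie-breaking rules, is
\[
\tilde\Theta\Big((d/\sigma)^{\frac{\tau}{\tau+1}}\,T^{\frac1{\tau+1}}\Big).
\]
\end{theorem*}

Ordinary empirical risk minimization in classification has $\tau=1$. It can make order $\sqrt T$ mistakes even on a chain with constant mixing time. Ignoring the latest example lowers this to $T^{1/3}$, ignoring two lowers it to $T^{1/4}$, and ignoring $\ln T$ of them makes it polylogarithmic.

\subsection{Other related work}

\paragraph{Smoothed online learning.}
When the base measure is known, one can build a cover of the class in advance and pay only $\log(1/\sigma)$ \cite{HRS24,BDGR22}. This is impossible when it is unknown \cite{BDGR22,WGS23}, which is the natural situation for unknown dynamics. The results of \cite{BRS24,Bla25} allow adaptive adversaries, and \cite{Bla25} allows arbitrary labels, so their settings are more general than ours. Our concentration step uses the coupling of \cite{HRS24} and is a delayed form of the norm comparison in \cite{BRS24}. For piecewise affine systems, \cite{BST23} obtains sublinear regret under a weaker, directional notion of smoothness.

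\paragraph{Processes with few regimes.}
The closest earlier fast rate is due to Wu, Grama and Szpankowski \cite{WGS23}. They obtain regret $\tilde O(kd)$ for mixable losses, by aggregating experts, when the conditional law of the next point takes at most $k$ distinct values. In our setting it may take a continuum of values, with no low-dimensional structure at lag one. At lag $\tau$ these laws are only close to a $k$-dimensional linear space. Shalizi and Kontorovich \cite{SK13} treat mixtures of mixing processes, where a trajectory never changes its component.

\paragraph{Delays and low rank.}
Delays of the order of the mixing time appear in online-to-batch conversions for dependent data \cite{AD13,ACN25}. Ours can be exponentially shorter. We use barycentric spanners \cite{AK08}, and our volume argument is an $\ell_1$ version of those used for low Bellman rank \cite{JKA17}; see also \cite{LCSJ22}. Those analyses assume finite classes or strong covers of them, which a general VC class does not have.

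\subsection{Technical overview}

Write $g_f=(f-f^*)^2$. Because $\hat f_t$ is fixed at time $t-\tau$, its conditional risk is $P^\tau g_{\hat f_t}(X_{t-\tau})$. In the reversible case, let $\phi_i$ be the eigenfunctions of $P$ and $\lambda_i$ the eigenvalues. As in \cite{KLV25}, the gap and the warm start give
\[
P^\tau g(x)\approx\sum_{i\le k}\lambda_i^\tau\phi_i(x)\,\langle\phi_i,g\rangle_\pi
\]
uniformly over bounded $g$. So the risk is an inner product in $\R^k$ between a vector for the state and a vector for the hypothesis.

In \cite{KLV25}, the slow coordinates of independent samples are \emph{balanced}: they average to those of $\pi$. A trapped trajectory is not balanced in this sense. We ask instead that the slow coordinates of the current state be a signed combination of those of earlier states, with small coefficients. When this holds, a hypothesis with small total risk at earlier states has small risk now. When it fails, the zonotope generated by the earlier states grows in volume. The logarithm of this volume increases by only $O(k\ln(kT))$ in total.

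We must also pass from a good fit on the data to small risk at earlier states. This is false for general dependent data. Here it holds because the chain started from $k$ suitable anchor states dominates every row of $P^\tau$, up to a factor $2k$ and a negligible error. The trajectory can therefore be embedded in independent samples, where VC theory applies. The anchors are used only in the analysis.

To bound the error at a fixed time, we apply the volume argument a second time, now to the laws of the states $X_t$. Since the dynamics do not change, the expected error cannot concentrate at a single time.

\subsection{Organization}
Section~\ref{s:prelim} gives the setting and the facts we quote. Section~\ref{s:main} proves the main theorem. Section~\ref{s:smooth} treats smooth chains and short delays. Section~\ref{s:apps} contains applications, and Section~\ref{s:lower} proves the lower bound for all algorithms.

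\section{Preliminaries}\label{s:prelim}

The letter $C$ denotes an absolute constant that may change from line to line. We write $\rho h=\int h\,d\rho$ and $Ph(x)=\int h\,dP(x,\cdot)$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. Throughout, $T\ge3$ and $d,k,\tau\ge1$ are integers.

\subsection{Learning from a trajectory}

Let $P$ be a Markov kernel on a standard Borel space $\Omega$, and let $(\cF_t)_{t\ge0}$ be a filtration. The state $X_t$ is $\cF_t$-measurable, and the law of $X_{t+1}$ given $\cF_t$ is $P(X_t,\cdot)$. The label $Y_t=f^*(X_t)+\xi_t$ is $\cF_{t+1}$-measurable, and for some $v\ge0$,
\[
\E[e^{\lambda\xi_t}\mid\cF_t]\le e^{\lambda^2v/2}\qquad\text{for all }\lambda\in\R.
\]
The noise is allowed to drive the chain. For example, $Y_t$ may be a coordinate of $X_{t+1}$.

The class $\cH\ni f^*$ consists of measurable functions $\Omega\to[0,1]$ and has pseudo-dimension at most $d$. We take it to be countable, only to avoid questions of measurability. Its members may depend on just an observed part of the state, so hidden Markov covariates are included. Recall that $g_f=(f-f^*)^2\in[0,1]$.

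\begin{definition}
A \emph{least squares rule with delay $\tau$} is a sequence $\hat f_t\in\cH$ such that, for $t\ge\tau$, the function $\hat f_t$ is $\cF_{t-\tau}$-measurable and minimizes $\sum_{s<t-\tau}(f(X_s)-Y_s)^2$ over $\cH$ to within an additive $1$.
\end{definition}

When $v=0$, any $\cF_{t-1}$-measurable choice of a function consistent with all earlier examples is a rule with delay $1$.

\subsection{Classes of finite pseudo-dimension}

\begin{lemma}[\cite{Hau92}]\label{l:vc}
Let $\nu$ be a probability measure on $\Omega$ and let $M\ge3$ be an integer.
\begin{enumerate}
\item There is a subset $\cN\subseteq\cH$ with $\ln|\cN|\le Cd\ln M$ that is $1/M$-dense in $\cH$ for the $L^1(\nu)$ distance.
\item If $\zeta_1,\dots,\zeta_M\sim\nu$ are independent, then with probability at least $1-\delta$, all $f,f'\in\cH$ satisfy
\[
\sum_{i=1}^M|f-f'|(\zeta_i)\le3M\,\nu|f-f'|+C\big(d\ln M+\ln(1/\delta)\big).
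\]
\end{enumerate}
\end{lemma}

Part 2 is Haussler's relative deviation inequality for the class $\{|f-f'|\}$. The covering number of this class at scale $\ep$ is at most the square of that of $\cH$ at scale $\ep/2$.

\subsection{Spectral theory}

A kernel $P$ that is reversible with respect to a probability measure $\pi$ is a self-adjoint contraction on $L^2(\pi)$. The following is the discrete-time form of the condition in \cite{KLV25}.

\begin{definition}
A reversible kernel has a \emph{$k$th order spectral gap $\alpha\in(0,1]$} if its spectral projection onto $\{\lambda:|\lambda|>1-\alpha\}$ has rank at most $k$.
\end{definition}

For a compact operator $A$ on a Hilbert space, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values. Some operator of rank less than $k$ is within $s_k(A)$ of $A$ in operator norm. We also use Horn's inequality \cite{Hor50}:
\begin{equation}\label{e:horn}
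\prod_{i\le k}s_i(AB)\le\prod_{i\le k}s_i(A)\,s_i(B).
\end{equation}

\section{Delayed least squares: Fast rates given few slow modes}\label{s:main}

We state the theorem under a consequence of the spectral gap that also makes sense without reversibility.

\begin{definition}\label{d:rank}
The trajectory $X_0,\dots,X_T$ has \emph{rank $k$ at lag $\tau$} if there are a set $\Omega_0\subseteq\Omega$ with
\begin{equation}\label{e:good}
\Pj(X_t\notin\Omega_0)\le T^{-3}\qquad\text{for all }0\le t\le T,
\end{equation}
a space $V$ of finite signed measures with $\dim V\le k$, and a measurable map $x\mapsto u_x\in V$ such that
\[
\|P^\tau(x,\cdot)-u_x\|_1\le\frac1{3kT^3}\qquad\text{for all }x\in\Omega_0.
\]
\end{definition}

Rank $k$ at one lag implies rank $k$ at every larger lag, as we may replace $u_x$ by $u_xP^j$. If $\Omega_0=\Omega$, the definition does not involve the initial state.

\begin{theorem}\label{t:main}
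Suppose that the trajectory has rank $k$ at lag $\tau$, and let $\Lambda=\ln(kT)$. Every least squares rule with delay $\tau$ satisfies
\begin{align}
\E\Err_T&\le C\,kd\tau\,\Lambda^2(1+v\Lambda),\label{e:cum}\\
\E\big(\hat f_T(X_T)-f^*(X_T)\big)^2&\le\frac{C\,k^2d\tau\,\Lambda^3(1+v\Lambda)}{T}.\label{e:last}
\end{align}
If the law of $X_0$ is stationary, the right side of \eqref{e:last} can be divided by $k\Lambda$.
\end{theorem}

\subsection{Low rank from a spectral gap}

The first part of the next lemma is the separation of slow and fast modes from \cite{KLV25}. The second says that a warm start by itself forces such a separation.

\begin{lemma}\label{l:gap}
The trajectory has rank $k$ at lag $\tau$ in each of the following cases.
\begin{enumerate}
\item $P$ is reversible with respect to $\pi$ and has a $k$th order spectral gap $\alpha$. For all $x$ in a set $\Omega_0$ satisfying \eqref{e:good}, $\chi^2(P^{t_0}(x,\cdot)\|\pi)\le R$. The lag is
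\[
\tau=t_0+\big\lceil\alpha^{-1}\ln\big(3kT^3\sqrt{R+1}\big)\big\rceil .
\]
\item $P$ is arbitrary, and $1+\chi^2(P^{t_0}(x,\cdot)\|\mu)\le K$ for some $t_0\ge1$, some probability measure $\mu$ and all $x$. The rank and lag are
\[
k=\lceil4K\rceil,\qquad\tau=t_0\big(1+\big\lceil\log_2\big(3kT^3\sqrt K\big)\big\rceil\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, let $p_x$ be the density of $P^{t_0}(x,\cdot)$ with respect to $\pi$, so that $\|p_x\|_{L^2(\pi)}^2\le R+1$. By reversibility, $P^\tau(x,\cdot)$ has density $P^{\tau-t_0}p_x$. Let $\Pi$ be the projection in the definition of the gap, and let $u_x$ have density $\Pi P^{\tau-t_0}p_x$. Then
\[
\|P^\tau(x,\cdot)-u_x\|_1\le\|(I-\Pi)P^{\tau-t_0}p_x\|_{L^2(\pi)}\le(1-\alpha)^{\tau-t_0}\sqrt{R+1}\le\frac1{3kT^3}.
\]

For part 2, let $p_x$ be the density of $P^{t_0}(x,\cdot)$ with respect to $\mu$. The operator $(Ap)(y)=\int p(x)p_x(y)\,d\mu(x)$ on $L^2(\mu)$ advances a density by $t_0$ steps. It is Hilbert--Schmidt, with $\sum_is_i(A)^2=\int\|p_x\|^2_{L^2(\mu)}\,d\mu(x)\le K$. By \eqref{e:horn} and the AM--GM inequality,
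\[
s_k(A^j)^k\le\prod_{i\le k}s_i(A^j)\le\Big(\prod_{i\le k}s_i(A)\Big)^j\le(K/k)^{kj/2}\le2^{-kj}.
\]
Take $j=\tau/t_0-1$ and an operator $B$ of rank less than $k$ with $\|A^j-B\|\le2^{-j}$. The density of $P^\tau(x,\cdot)$ is $A^jp_x$. If $u_x$ has density $Bp_x$, the error is at most $2^{-j}\sqrt K\le1/(3kT^3)$.
\end{proof}

\subsection{Anchor states}

\begin{definition}
The trajectory is \emph{$K$-dominated at lag $\tau$}, where $K\ge1$, if there are a set $\Omega_0$ satisfying \eqref{e:good} and a probability measure $\nu$ such that, for all $x\in\Omega_0$, the positive part of $P^\tau(x,\cdot)-K\nu$ has mass at most $T^{-3}$.
\end{definition}

\begin{lemma}\label{l:anchor}
Suppose that the trajectory has rank $k$ at lag $\tau$. There are probability measures $\nu_1,\dots,\nu_k$ and a measurable map $a:\Omega_0\to[-2,2]^k$ such that
\begin{equation}\label{e:anchor}
\Big\|P^\tau(x,\cdot)-\sum_{i=1}^ka_i(x)\nu_i\Big\|_1\le T^{-3}\qquad\text{for all }x\in\Omega_0.
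\end{equation}
In particular, the trajectory is $2k$-dominated at lag $\tau$, with the same $\Omega_0$.
\end{lemma}

\begin{proof}
The set $\{u_x:x\in\Omega_0\}$ is bounded and spans a space of some dimension $1\le k'\le k$. Fix coordinates on that space. Choose $x_1,\dots,x_{k'}\in\Omega_0$ for which $|\det(u_{x_1},\dots,u_{x_{k'}})|$ is at least half of its supremum. By Cramer's rule, $u_x=\sum_{i\le k'}a_i(x)u_{x_i}$ with $|a_i(x)|\le2$.

Set $\nu_i=P^\tau(x_i,\cdot)$ for $i\le k'$. For $i>k'$, set $a_i=0$ and $\nu_i=\nu_1$. By the triangle inequality, the left side of \eqref{e:anchor} is at most $(2k+1)/(3kT^3)\le T^{-3}$. Finally, $\sum_ia_i(x)\nu_i\le2k\nu$ for $\nu=\frac1k\sum_i\nu_i$.
\end{proof}

\subsection{From empirical error to conditional risk}

This subsection and the next use only domination.

\begin{lemma}\label{l:conc}
Suppose that the trajectory is $K$-dominated at lag $\tau\le T$. Let $\Lambda=\ln(KT)$ and
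\begin{equation}\label{e:beta}
\beta=C_0\,\tau d\Lambda(1+v\Lambda)
\end{equation}
for a large enough absolute constant $C_0$. For any least squares rule with delay $\tau$, the following hold together with probability at least $1-CT^{-2}$.
\begin{enumerate}
\item $X_t\in\Omega_0$ for all $0\le t\le T$.
\item $\sum_{s<t-\tau}g_{\hat f_t}(X_s)\le\beta$ for all $\tau\le t\le T$.
\item For all $f\in\cH$ and all $0\le a\le b\le T$,
\[
\sum_{a\le r<b}P^\tau g_f(X_r)\le2\sum_{a\le s<b}g_f(X_s)+\beta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{e:good}. Let $M=\lceil7KT\ln T\rceil$, so that $\ln M\le C\Lambda$. Let $\cN$ be the net of Lemma~\ref{l:vc} for the dominating measure $\nu$. To each $f\in\cH$ assign an $f'\in\cN$ with $\nu|f-f'|\le1/M$. These choices are deterministic.

\emph{The net is accurate on the trajectory.} We claim that with probability at least $1-4T^{-2}$,
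\begin{equation}\label{e:net}
\sum_{t=0}^T|f-f'|(X_t)\le C\tau d\Lambda\qquad\text{for all }f\in\cH.
\end{equation}
Define a kernel $Q$ as follows. For $x\in\Omega_0$, take the minimum of the measures $P^\tau(x,\cdot)$ and $K\nu$, and add the multiple of $\nu$ that restores total mass $1$. For $x\notin\Omega_0$, take $\nu$. Then $Q(x,\cdot)\le2K\nu$ for all $x$, and $\E\TV(P^\tau(X_t,\cdot),Q(X_t,\cdot))\le2T^{-3}$ for all $t\le T$.

Fix $0\le c<\tau$. The subsequence $X_c,X_{c+\tau},\dots$ up to time $T$ is a Markov chain with kernel $P^\tau$. Let $n_c$ be its number of transitions, so that $\sum_cn_c\le T$. By a stepwise coupling, its law is within $2n_cT^{-3}$ in total variation of the law of the $Q$-chain with the same initial distribution.

Generate the $Q$-chain by rejection sampling from one independent stream $\zeta_1,\zeta_2,\ldots\sim\nu$. At state $x$, accept the next proposal $\zeta$ with probability $\frac1{2K}\frac{dQ(x,\cdot)}{d\nu}(\zeta)$. Each trial succeeds with conditional probability $1/(2K)$, so a transition needs more than $6K\ln T+1$ trials with probability at most $T^{-3}$. Hence, except with probability $n_cT^{-3}$, the states after the initial one form a subsequence of $\zeta_1,\dots,\zeta_M$. By Lemma~\ref{l:vc}, except with probability $T^{-3}$, we have $\sum_{i\le M}|f-f'|(\zeta_i)\le Cd\Lambda$ for all $f$. Transfer this event back to the original subsequence, take a union bound over $c$, and add the $\tau$ initial terms. This proves \eqref{e:net}.

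\emph{Part 2.} If $v=0$, the sum is at most $1$ by the definition of the rule. Let $v>0$. For $f'\in\cN$ and $D'=f'-f^*$, the process
\[
\exp\Big(\frac1{2v}\sum_{s<n}\xi_sD'(X_s)-\frac1{8v}\sum_{s<n}D'(X_s)^2\Big)
\]
is a nonnegative supermartingale in $n$. By Ville's inequality, with probability at least $1-T^{-2}$, for all $n$ and all $f'\in\cN$,
\[
2\sum_{s<n}\xi_sD'(X_s)\le\frac12\sum_{s<n}g_{f'}(X_s)+Cvd\Lambda.
\]
Also $\max_{s<T}|\xi_s|\le\sqrt{6v\Lambda}$ with probability at least $1-2T^{-2}$. Now let $f=\hat f_t$ and $n=t-\tau$. Comparing the empirical losses of $f$ and $f^*$, and using $|g_f-g_{f'}|\le2|f-f'|$, we get
\begin{align*}
\sum_{s<n}g_f(X_s)&\le1+2\sum_{s<n}\xi_s(f-f^*)(X_s)\\
&\le1+\frac12\sum_{s<n}g_f(X_s)+Cvd\Lambda+\big(1+2\sqrt{6v\Lambda}\big)\sum_{s<n}|f-f'|(X_s).
\end{align*}
Rearrange, and apply \eqref{e:net} and $\sqrt{v\Lambda}\le1+v\Lambda$.

\emph{Part 3.} Fix $f'\in\cN$ and write $g=g_{f'}$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
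\[
\E\big[e^{-g(X_{r+\tau})}\mid\cF_r\big]\le e^{-P^\tau g(X_r)/2}.
\]
Let $I$ be the set of $r\in[a,b-\tau)$ in one residue class modulo $\tau$. Conditioning successively from the last index gives
\[
\E\exp\Big(\sum_{r\in I}\big[\tfrac12P^\tau g(X_r)-g(X_{r+\tau})\big]\Big)\le1.
\]
There are at most $(T+1)^3|\cN|$ choices of $(I,f')$. By Markov's inequality, with probability at least $1-T^{-2}$, all of these sums are at most $Cd\Lambda$. Add them over the $\tau$ residue classes, and bound each of the at most $\tau$ remaining terms by $1$. This gives
\[
\sum_{a\le r<b}P^\tau g_{f'}(X_r)\le2\sum_{a\le s<b}g_{f'}(X_s)+C\tau d\Lambda.
\]
It remains to replace $f'$ by $f$. On the right we use \eqref{e:net}. On the left we use part 1 and the bound $P^\tau|f-f'|(x)\le K/M+T^{-3}\le1/T$ for $x\in\Omega_0$.
\end{proof}

\subsection{Reduction to a balance inequality}

The following quantity depends on the dynamics but not on the class. It measures how much risk can appear at new starting distributions after little was present at earlier ones.

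\begin{definition}\label{d:gamma}
For $B\ge0$, let $\Gamma(B)$ be the supremum of $\sum_{s=1}^n\rho_sP^\tau h_s$ over all $n\le T$, probability measures $\rho_s$ with $\rho_s(\Omega\setminus\Omega_0)\le T^{-3}$, and measurable $h_s:\Omega\to[0,1]$ such that
\begin{equation}\label{e:past}
\sum_{r<s}\rho_rP^\tau h_s\le B\qquad\text{for every }s\le n.
\end{equation}
\end{definition}

\begin{prop}\label{p:reduce}
Suppose that the trajectory is $K$-dominated at lag $\tau$ and that $T\ge8\tau$. Let $\beta$ be as in \eqref{e:beta}. For some $S\le\Gamma(3\beta)+C$, every least squares rule with delay $\tau$ satisfies
\[
\E\Err_T\le\tau+S+C,\qquad
\E\,g_{\hat f_T}(X_T)\le\frac{4\,\Gamma(S)+C}{T}.
\]
For a stationary start, $\Gamma(S)$ can be replaced by $S$.
\end{prop}

\begin{proof}
For $a\le b$ define
\[
w(a,b)=\sup\Big\{P^\tau g_f(X_b):f\in\cH,\ \sum_{a\le s<b}g_f(X_s)\le\beta\Big\}.
\]
This is a function of $X_a,\dots,X_b$ with values in $[0,1]$, and it is nondecreasing in $a$. Since $\hat f_t$ is $\cF_{t-\tau}$-measurable, part 2 of Lemma~\ref{l:conc} gives, for $0\le a\le t-\tau$ and $t\le T$,
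\begin{equation}\label{e:risk}
\E\,g_{\hat f_t}(X_t)=\E\,P^\tau g_{\hat f_t}(X_{t-\tau})\le\E\,w(a,t-\tau)+CT^{-2}.
\end{equation}
On the event of that lemma, choose for each $b\in[a,T-\tau]$ any $f_b$ that is feasible for $w(a,b)$. By parts 1 and 3, the measures $\rho_b=\delta_{X_b}$ and functions $h_b=g_{f_b}$ are admissible in Definition~\ref{d:gamma} with $B=3\beta$. Therefore, for every $a$,
\begin{equation}\label{e:width}
\E\sum_{b=a}^{T-\tau}w(a,b)\le S:=\Gamma(3\beta)+C.
\end{equation}
Summing \eqref{e:risk} over $t\ge\tau$ with $a=0$ proves the first bound.

For the second, let $n=\lfloor T/2\rfloor-\tau\ge T/4$ and $m=T-\tau-n$. Note that $m-n\ge\tau$. Let $G(i)=\E\,w(i,i+n)$. By \eqref{e:risk}, it suffices to bound $G(m)$. For $m-n<i\le m$ we have $w(i,i+n)\le w(m,i+n)$, so \eqref{e:width} gives
\begin{equation}\label{e:Gsum}
\sum_{m-n<i\le m}G(i)\le S.
\end{equation}
For a stationary start $G$ is constant, and so $G(m)\le S/n$.

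In general, time-homogeneity gives $G(i)=\E\,\psi(X_i)$, where $\psi(x)\in[0,1]$ is the mean of $w(0,n)$ for the chain started at $x$. For $1\le s\le n$, let $\rho_s$ be the law of $X_s$ and let $h_s=P^{m-\tau-s}\psi$. Then
\[
\rho_rP^\tau h_s=G(m-s+r)\qquad\text{for }r\le s.
\]
By \eqref{e:good} and \eqref{e:Gsum}, this sequence is admissible with $B=S$. Each of its diagonal terms equals $G(m)$. Hence $nG(m)\le\Gamma(S)$.
\end{proof}

\subsection{Balance from low rank}

\begin{lemma}\label{l:volume}
If the trajectory has rank $k$ at lag $\tau$, then
\[
\Gamma(B)\le2k(B+2)\ln(1+2kT)+1.
\]
\end{lemma}

\begin{proof}
Take an admissible sequence $(\rho_s,h_s)_{s\le n}$. With the notation of Lemma~\ref{l:anchor}, let
\[
\va_s=\int_{\Omega_0}a\,d\rho_s\in[-2,2]^k,\qquad\vb_s=(\nu_ih_s)_{i\le k}\in[0,1]^k.
\]
By \eqref{e:anchor}, $|\langle\va_r,\vb_s\rangle-\rho_rP^\tau h_s|\le2T^{-3}$. The numbers $\rho_rP^\tau h_s$ are nonnegative, so \eqref{e:past} implies $\sum_{r<s}|\langle\va_r,\vb_s\rangle|\le B+1$. Consider the Minkowski sums
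\[
\cZ_s=[-1/k,1/k]^k+\sum_{r<s}[-\va_r,\va_r].
\]
Every $z\in\cZ_s$ satisfies $|\langle z,\vb_s\rangle|\le B+2$.

Suppose that $\va_s\ne0$, and let $\theta>0$ be the largest number with $\theta\va_s\in\cZ_s$. Then $\theta|\langle\va_s,\vb_s\rangle|\le B+2$. The body $\cZ_s$ is convex and symmetric, so its longest chord parallel to $\va_s$ passes through the origin and has length $2\theta\|\va_s\|$. Adding the segment $[-\va_s,\va_s]$ lengthens every such chord by $2\|\va_s\|$. By Fubini's theorem,
\[
\frac{\vol\cZ_{s+1}}{\vol\cZ_s}\ge1+\frac1\theta\ge1+\frac{|\langle\va_s,\vb_s\rangle|}{B+2}.
\]
The outer inequality also holds when $\va_s=0$.

On the other hand, $\cZ_{n+1}\subseteq(1+2kT)\cZ_1$. Since $|\langle\va_s,\vb_s\rangle|\le2$ and $\ln(1+z)\ge z/2$ on $[0,1]$,
\[
\sum_{s\le n}\frac{|\langle\va_s,\vb_s\rangle|}{2(B+2)}\le\ln\frac{\vol\cZ_{n+1}}{\vol\cZ_1}\le k\ln(1+2kT).
\]
Passing back to $\rho_sP^\tau h_s$ costs at most $2T^{-2}\le1$ in total.
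\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Each squared error is at most $1$, so the claims are immediate if $T<8\tau$. Otherwise, by Lemma~\ref{l:anchor}, Proposition~\ref{p:reduce} applies with $K=2k$ and $\beta\le C\tau d\Lambda(1+v\Lambda)$. Lemma~\ref{l:volume} gives $\Gamma(B)\le Ck\Lambda(B+1)$. Thus $S\le Ck\Lambda\beta$ and $\Gamma(S)\le Ck^2\Lambda^2\beta$, and all three claims follow.
\end{proof}

\begin{remark}[Unknown lag]
If the labels lie in $[0,1]$, then \eqref{e:cum} can be attained without knowing $\tau$. Run the delays $1,2,4,\dots$ up to $2T$ and combine them by exponential weights. The square loss on $[0,1]$ is $\frac12$-exp-concave, so the regret to each delay is $O(\ln\ln T)$. Since $\E[\xi_t\mid\cF_t]=0$, the expected regret equals the difference of the expected errors.
\end{remark}

\section{Smooth Markov chains}\label{s:smooth}

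\subsection{Logarithmic delay}

\begin{corollary}\label{c:smooth}
Suppose that $1+\chi^2(P(x,\cdot)\|\mu)\le1/\sigma$ for some probability measure $\mu$ and all $x$. This holds in particular if $P$ is $\sigma$-smooth. Let $\Lambda=\ln(T/\sigma)$. There is a delay $\tau\le C\Lambda$, depending only on $T$ and $\sigma$, such that from any initial state,
\[
\E\Err_T\le C\,\frac d\sigma\,\Lambda^3(1+v\Lambda),\qquad
\E\,g_{\hat f_T}(X_T)\le\frac{C\,d\,\Lambda^4(1+v\Lambda)}{\sigma^2T}.
\]
\end{corollary}

\begin{proof}
A probability density bounded by $1/\sigma$ has squared $L^2(\mu)$ norm at most $1/\sigma$. Apply part 2 of Lemma~\ref{l:gap} with $t_0=1$ and $K=1/\sigma$, and then Theorem~\ref{t:main}.
\end{proof}

\subsection{Short delays}

\begin{theorem}\label{t:delay}
Let $\Lambda=\ln(T/\sigma)$ and $E=(d/\sigma)^{\tau/(\tau+1)}T^{1/(\tau+1)}$.
\begin{enumerate}
\item If $P$ is $\sigma$-smooth, then from any initial state, every least squares rule with delay $\tau$ satisfies
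\[
\E\Err_T\le C\tau^3\Lambda^2(1+v\Lambda)\,E.
\]
\item Suppose that $\sigma\le1/(\tau+1)$ and $T\ge d/\sigma$. There are a $\sigma$-smooth chain, a binary class of VC dimension at most $d$, noiseless labels and a least squares rule with delay $\tau$ such that
\[
\E\Err_T\ge\frac{E}{8(\tau+1)^2}.
\]
Moreover, $\hat f_t$ is consistent with all examples at times $s\le t-\tau$.
\end{enumerate}
\end{theorem}

For part 1 we replace the volume argument by the next lemma. Its case $\tau=1$ is the counting of surprises used in \cite{BRS24}, which goes back to \cite{XFB23}. The new point is that a path escapes the constraints of the past only if it is surprising at each of its $\tau$ steps.

\begin{lemma}\label{l:surprise}
Let $P$ be $\sigma$-smooth and let $\Omega_0=\Omega$. Put $K=1/\sigma$, $L=\ln(1+KT)$ and $A=8\tau KL(B+1)$. Then
\[
\Gamma(B)\le(\tau+1)\,A^{\frac\tau{\tau+1}}\,T^{\frac1{\tau+1}}.
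\]
\end{lemma}

\begin{proof}
Take an admissible sequence and $\ep\in(0,1]$. Let $m(\ep)$ be the number of $s$ with $\rho_sP^\tau h_s\ge\ep$. We show that
\begin{equation}\label{e:count}
m(\ep)\le A\,\ep^{-1-1/\tau}.
\end{equation}
Assume that $m=m(\ep)\ge1$, and delete all other indices. This preserves \eqref{e:past}, because its terms are nonnegative.

For $1\le j\le\tau$, let $p_s^j\le K$ be the density of $\rho_sP^j$ with respect to $\mu$. Set $\theta=\ep/(2\tau(B+1))\le1$ and
\[
U_s^j=\Big\{y:p_s^j(y)>\theta\Big(1+\sum_{r<s}p_r^j(y)\Big)\Big\}.
\]
Fix $y$ and $j$. The quantity $1+\sum_{r\le s}p_r^j(y)$ never exceeds $1+KT$, and it grows by a factor of at least $1+\theta$ whenever $y\in U_s^j$. So $y\in U_s^j$ for at most $L/\ln(1+\theta)\le2L/\theta$ values of $s$. Integrating over $y$ and averaging over $s$, we find an index $s$ with
\[
\frac1\tau\sum_{j=1}^\tau\mu(U_s^j)\le\frac{2L}{\theta m}.
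\]

Run the chain $W_0,\dots,W_\tau$ from $W_0\sim\rho_s$. For each $j$,
\[
\E\big[h_s(W_\tau)\mathbf 1\{W_j\notin U_s^j\}\big]
=\int_{\Omega\setminus U_s^j}p_s^j\;P^{\tau-j}h_s\,d\mu
\le\theta\Big(1+\sum_{r<s}\rho_rP^\tau h_s\Big)\le\frac\ep{2\tau}.
\]
Since $\E h_s(W_\tau)\ge\ep$, it follows from smoothness and the AM--GM inequality that
\[
\frac\ep2\le\Pj\big(W_j\in U_s^j\text{ for all }j\big)\le\prod_{j=1}^\tau K\mu(U_s^j)\le\Big(\frac{2KL}{\theta m}\Big)^\tau.
\]
This gives $m\le4KL\,\theta^{-1}\ep^{-1/\tau}$, which is \eqref{e:count}. For the original sequence we conclude that
\[
\sum_s\rho_sP^\tau h_s=\int_0^1m(\ep)\,d\ep\le\int_0^\infty\min\{T,A\ep^{-1-1/\tau}\}\,d\ep=(\tau+1)A^{\frac\tau{\tau+1}}T^{\frac1{\tau+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:delay}]
For part 1 we may assume $T\ge8\tau$. Since $P^\tau(x,\cdot)\le\mu/\sigma$, the trajectory is $(1/\sigma)$-dominated. Apply Proposition~\ref{p:reduce} and Lemma~\ref{l:surprise} with $B=3\beta$, for which $A\le C\tau^2\Lambda^2(1+v\Lambda)\,d/\sigma$.

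For part 2, set
\[
\kappa=\frac1{\sigma(\tau+1)},\qquad N_*=(T/d)^{\frac1{\tau+1}}\kappa^{\frac\tau{\tau+1}},\qquad N=\lfloor N_*\rfloor,\qquad q=\frac\kappa{N_*}.
\]
The assumptions give $N_*\ge\kappa\ge1$. Hence $N\ge N_*/2$ and $q\le1$. Also $Tq^\tau=dN_*$.

The state space has stages $0,\dots,\tau$. Stage $j<\tau$ consists of the states $(j,i)$ with $i\in[N]$. Stage $\tau$ consists of the \emph{terminal} states $(\tau,i,c)$ with $i\in[N]$ and $c\in[d]$. From a nonterminal state, with probability $q$ the chain moves to the next stage and keeps $i$, choosing $c$ uniformly if that stage is terminal. In all other cases it moves to a uniform state of stage $0$. It also starts at a uniform state of stage $0$.

Let $\mu$ give mass $1/(\tau+1)$ to each stage, uniformly within the stage. The transition density is at most $\tau+1\le1/\sigma$ on stage $0$, and at most $q(\tau+1)N\le1/\sigma$ elsewhere. So the chain is $\sigma$-smooth.

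Let $\cH$ consist of the indicators of sets of at most $d$ states, and let $f^*=0$. If $X_{t-\tau}=(0,i)$, let $\hat f_t$ be the indicator of those states $(\tau,i,c)$ that were not visited by time $t-\tau$. Otherwise let $\hat f_t=0$. This rule has the stated consistency. It errs at the first visit to each terminal state $(\tau,i,c)$, because the chain was at $(0,i)$ exactly $\tau$ steps earlier.

The excursions from stage $0$ are independent, and each occupies at most $\tau+1$ time steps. So the first $\lfloor(T+1)/(\tau+1)\rfloor\ge T/(2(\tau+1))$ of them are complete by time $T$. Each one reaches a given terminal state with probability $q^\tau/(Nd)\ge1/T$. That state is therefore visited with probability at least $1-e^{-1/(2(\tau+1))}\ge1/(4(\tau+1))$. Hence
\[
\E\Err_T\ge\frac{Nd}{4(\tau+1)}\ge\frac{dN_*}{8(\tau+1)}\ge\frac E{8(\tau+1)^2}.\qedhere
\]
\end{proof}

\begin{remark}
The chain in part 2 regenerates with probability at least $1-q$ at every step, and $q\to0$ as $T\to\infty$ with the other parameters fixed. So the failure of undelayed least squares here is not caused by slow mixing. It comes from the hypothesis depending on the fast coordinates of the current state.
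\end{remark}

\section{Applications}\label{s:apps}

\subsection{Multimodal Langevin and Glauber dynamics}

Let $\pi=\sum_{i\le k}w_i\pi_i$ on $\R^p$, where $\pi_i\propto e^{-V_i}$. Assume that each $\nabla V_i$ is $b$-Lipschitz, that each $\pi_i$ has Poincar\'e constant at most $1/a$, and that the means of the components are within distance $D$ of one another. Let $\kappa=b/a$; by increasing $b$ we may assume $\kappa\ge1$. Let $P$ be the Langevin diffusion for $\pi$, observed at time intervals $1/(50b)$. We quote two results from \cite[Sections 3.1 and 5.1]{KLV25}.
\begin{itemize}
\item The negative generator has at most $k$ eigenvalues, and no other spectrum, below a level of order $a$. Thus $P$ has a $k$th order spectral gap $\alpha=\Omega(1/\kappa)$.
\item For every $\ep\le1/2$ there is a set $\Omega_0$ with $\pi(\Omega_0)\ge1-\ep$ on which
\[
\ln\big(1+\chi^2(P(x,\cdot)\|\pi)\big)\le C\big(\kappa p+\kappa\ln^2(1/\ep)+bD^2\big).
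\]
\end{itemize}

\begin{corollary}
In this setting, suppose that the law $\rho$ of $X_0$ satisfies $1+\chi^2(\rho\|\pi)\le M$. Then \eqref{e:cum} and \eqref{e:last} hold for a delay
\[
\tau=O\big(\kappa\,(\kappa p+\kappa\ln^2(MT)+bD^2+\ln k)\big).
\]
\end{corollary}

\begin{proof}
Take $\ep=1/(MT^6)$. The $\chi^2$-divergence to $\pi$ does not increase along the chain. By Cauchy--Schwarz, $\Pj(X_t\notin\Omega_0)\le\sqrt{M\ep}=T^{-3}$. Apply part 1 of Lemma~\ref{l:gap} with $t_0=1$, and then Theorem~\ref{t:main}.
\end{proof}

The bound is polynomial even when $M$ is exponential in $p$, so the chain may start inside a single mode of very small weight. The mixing time can be exponential in $bD^2$.

\begin{corollary}
Let $\pi$ have full support on $\{\pm1\}^p$. Suppose that it is a mixture of $k$ measures whose single-site Glauber chains have spectral gap at least $\alpha$. If $P$ is the Glauber chain for $\pi$, then from any initial state, \eqref{e:cum} and \eqref{e:last} hold for the delay $\tau=\lceil\alpha^{-1}\ln(3kT^3/\sqrt{\pi_{\min}})\rceil$, where $\pi_{\min}=\min_x\pi(x)$.
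\end{corollary}

\begin{proof}
By \cite[Section 3.1]{KLV25}, $I-P$ has at most $k$ eigenvalues below $\alpha$. The kernel $P$ is an average of orthogonal projections, so it has no negative eigenvalues. Apply part 1 of Lemma~\ref{l:gap} with $t_0=0$ and $R+1=1/\pi_{\min}$, and then Theorem~\ref{t:main}.
\end{proof}

By \cite[Section 6.2]{KLV25}, this covers Ising models at any temperature whose interaction matrix $J$ is positive semidefinite of fixed rank. There $k$ is polynomial in $p$ and $\|J\|$, and $1/\alpha=O(p)$.

\subsection{Nonlinear system identification}

\begin{corollary}
Let $X_{t+1}=F(X_t)+\zeta_t$ on $\R^p$, where the $\zeta_t\sim N(0,s^2I)$ are independent and $0<s\le1$. Suppose that each coordinate of $F:\R^p\to[0,1]^p$ lies in a class of pseudo-dimension at most $d$. Let $K=(1+1/s)^p$ and $\Lambda=\ln(KT)$. From any initial state, coordinatewise least squares with a delay $O(\Lambda)$ satisfies
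\[
\sum_{t=0}^T\E\|\hat F_t(X_t)-F(X_t)\|^2\le C\,pdK\Lambda^4.
\]
\end{corollary}

\begin{proof}
Let $\gamma$ be the density of $N(0,s^2)$. Every transition density is at most $\prod_{i\le p}\sup_{m\in[0,1]}\gamma(y_i-m)$. This function has integral $(1+1/(\sqrt{2\pi}s))^p\le K$, so the chain is $(1/K)$-smooth. Apply Corollary~\ref{c:smooth} to each coordinate, with $v=s^2$.
\end{proof}

No continuity, contraction or excitation condition is imposed on $F$. The bound is exponential in $p$, but for fixed $p$ it is polynomial in $1/s$. In comparison, the mixing time is $e^{\Omega(1/s^2)}$ already for $p=1$ and $F(x)=\mathbf 1\{x>1/2\}$.

\section{Examples that are hard for every algorithm}\label{s:lower}

An algorithm here is any randomized rule that predicts $f^*(X_t)$ from $X_t$ and the earlier labeled examples. It knows $\cH$ and the parameters, but not $P$.

\begin{theorem}\label{t:lower}
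There is a binary class of VC dimension $d$ with the following property. Let $k,\ell\ge1$ be integers and let $T\ge12kd\ell$. For every algorithm there are a chain and a target, with noiseless labels, such that
\[
\E\Err_T\ge kd\ell/40.
\]
The trajectory has rank $k$ at every lag $\tau\ge\ell\ln(3kT^3)$. If $\ell=1$, it has rank $k$ at every lag $\tau\ge1$, and the chain is $(1/k)$-smooth.
\end{theorem}

Taking $\ell=\max\{1,\lfloor\tau/\ln(3kT^3)\rfloor\}$ shows that \eqref{e:cum} is optimal up to logarithmic factors. Taking $\ell=1$ and $k=\lfloor1/\sigma\rfloor$ does the same for the cumulative bound of Corollary~\ref{c:smooth}.

\begin{proof}
Let $\Omega=[d]\times[0,1]$. Let $\cH$ consist of the functions $(j,z)\mapsto\mathbf 1\{z\le\theta_j\}$ with rational $\theta_1,\dots,\theta_d\in[0,1]$. This class has VC dimension $d$. Draw independent fair bits $b_{j,m}$ for $j\in[d]$ and $m\in[k\ell]$. Define the target and a binary search for it by
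\[
\theta_j=\sum_{m\le k\ell}b_{j,m}2^{-m},\qquad z_{j,m}=2^{-m}+\sum_{m'<m}b_{j,m'}2^{-m'}.
\]
The points $(j,z_{j,m})$ are distinct. The label of $(j,z_{j,m})$ is $b_{j,m}$, while the point itself depends only on the bits $b_{j,m'}$ with $m'<m$.

Identify $(i,j,s)\in[k]\times[d]\times[\ell]$ with the point $(j,z_{j,(i-1)\ell+s})$, and let $\Omega_0$ be the set of these points. The chain starts at $(1,j,1)$ with $j$ uniform. At each step it \emph{resets} with probability $1/\ell$, and otherwise it replaces $s$ by $\min\{s+1,\ell\}$. A reset draws a new uniform $j$ and sets $s=1$. With probability $1/d$ a reset is also an \emph{advance}, which replaces $i$ by $\min\{i+1,k\}$. Outside $\Omega_0$, let $P$ copy any one of its rows.

\emph{Rank and smoothness.} The reset times do not depend on the state. So the part of $P^\tau(x,\cdot)$ that comes from paths with at least one reset depends on $x$ only through $i$. The rest has mass $(1-1/\ell)^\tau$, which is at most $e^{-\tau/\ell}$ and vanishes if $\ell=1$. This proves the claims about rank. If $\ell=1$, every transition probability is at most $1/d$, so the chain is $(1/k)$-smooth with respect to the uniform measure on $\Omega_0$.

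\emph{Every first visit is costly.} The sequence of triples $(i,j,s)$ is independent of the bits. At the first visit to $(i,j,s)$, the index $m=(i-1)\ell+s$ exceeds every index seen earlier with the same $j$. So the label is a fair bit, independent of what the algorithm has seen. The expected squared error at that step is at least $1/4$.

\emph{There are many first visits.} Fix $(i,j,s)$ and consider the period between advances $i-1$ and $i$, counting time $0$ as advance $0$. The value $j$ is drawn during this period with probability
\[
\frac{1/d}{1-(1-1/d)^2}\ge\frac12.
\]
After the first such draw, the chain reaches position $s$ before the next reset with probability at least $(1-1/\ell)^{\ell-1}\ge1/e$. The time of the $k$th advance has mean $kd\ell$, so it exceeds $T$ with probability at most $1/12$. Hence $(i,j,s)$ is visited by time $T$ with probability at least $\frac1{2e}-\frac1{12}\ge\frac1{10}$.

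Averaged over the bits, the expected error is at least $kd\ell/40$. Some fixed choice of bits attains this.
\end{proof}

\begin{remark}[Reversible chains]
When $\ell=1$, the coordinate $j$ is drawn afresh at each step. If $i$ is also allowed to decrease by one with an arbitrarily small probability, it becomes a birth-and-death chain. The whole chain is then reversible with a $k$th order spectral gap $\alpha=1$. So the factor $kd$ is necessary for reversible chains as well.
\end{remark}

\begin{remark}[Time-homogeneity is necessary]
The following example is of the kind used in \cite{WGS23,Bla25}. Take $n=\lfloor\sqrt T\rfloor$ binary search points $z_1,\dots,z_n$ as above, and one further point $z_0$ with known label. During the $i$th block of $n$ steps, independently emit $z_i$ with probability $1/n$ and $z_0$ otherwise. These laws are $\frac12$-smooth with respect to the measure with mass $\frac12$ at $z_0$ and $\frac1{2n}$ at each $z_i$. Each $z_i$ appears with probability at least $1-1/e$, so every algorithm has expected error $\Omega(\sqrt T)$. Thus Corollary~\ref{c:smooth} fails if the kernel may change with time.
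\end{remark}

\end{document}
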